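# On the Equilibria of a CLF-CBF Quadratic Program with a Stabilizing Nominal Controller: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Tan and Dimarogonas on quadratic program-based control of control-affine systems with unconstrained inputs. The program corrects a locally Lipschitz nominal controller that satisfies a control Lyapunov inequality. The origin is assumed to be interior to the safety set, and the barrier inequality is assumed to be strict wherever the input does not enter it. The theorem says that the safety set is forward invariant, that the origin is locally asymptotically stable, and that any other equilibrium is a boundary point at which the input acts on the barrier function. Our proof scales the minimizer toward zero. It needs no Lagrange multipliers, no enumeration of active sets, no sensitivity theorem for parametric programs, and no version of Nagumo's theorem.

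**Key words:** Control barrier functions; Control Lyapunov functions; Quadratic programs

## 1 Introduction

A feedback controller is often required to steer a system to a target while keeping its state in a prescribed safety set. A common design expresses the first goal by a control Lyapunov function (CLF) and the second by a control barrier function (CBF). The two resulting inequalities are imposed in a quadratic program (QP), with a slack variable in the CLF inequality [1,2]. The price of the slack is that the closed loop may come to rest away from the target, even at an asymptotically stable point [3].

Tan and Dimarogonas [4] proposed centering the program at a nominal controller that already satisfies the CLF inequality. Under a nondegeneracy condition on the CBF, their main result [4, Theorem 3] establishes safety and local asymptotic stability, and excludes two types of undesired equilibria. Their proof has four ingredients. The Karush-Kuhn-Tucker (KKT) system is solved on six regions of the state space, and the equilibria are then classified region by region. Regularity of the controller comes from Hager's sensitivity theorem [5] and a further inspection of the regions. Invariance comes from Nagumo's theorem.

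Several other works address the same questions. Jankovic [6] had earlier obtained local stability for a different program whose CBF constraint is inactive near the origin. In [7] the theorem is carried over to a modified barrier condition by reduction to [4], and in [8,9] the KKT classification is extended to several barriers. For safety filters, which have no CLF constraint, the equilibria are located from the explicit solution in [10, Lemma 4.1]. The closest work, and the shortest route we know of, is [11, Propositions 4.1 and 4.2]. There it is shown that adding a CBF constraint to a convex program changes neither the interior equilibria nor the controller near them. This yields the interior and local conclusions of the theorem when the data are continuously differentiable. The argument uses Slater's condition, the KKT conditions, and a continuity theorem from parametric optimization.

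In this paper we prove the whole of [4, Theorem 3], under its original hypotheses, from one observation. Scaling a nonzero minimizer toward zero lowers the cost and preserves the CLF constraint, so it must violate the CBF constraint. This locates the equilibria and shows that the nominal controller is left unchanged near the origin. It also reduces the program to a projection onto one half-space, from which continuity of the controller can be read off. The only outside results we use are the basic existence and uniqueness theorems for differential equations and Lyapunov's stability theorem.

## 2 Preliminary

*Notation:* For a differentiable scalar function $h$, we write $L_fh=\nabla h^\top f\in\mathbb R$ and $L_gh=\nabla h^\top g\in\mathbb R^{1\times m}$. The norm is Euclidean, and $s_+=\max\{s,0\}$. A continuous, strictly increasing function that vanishes at zero is of *class $\mathcal K$* if its domain is $[0,\infty)$, and of *extended class $\mathcal K$* if its domain is $\mathbb R$. The argument $x$ is often omitted.

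We study the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with $f$ and $g$ locally Lipschitz. Under a given feedback, a set is *forward invariant* if every solution that starts in it stays in it for as long as the solution exists.

We use two standard facts about an equation $\dot x=\phi(x)$ on $\mathbb R^n$. First, if $\phi$ is continuous, then a local solution exists from every initial state (Peano), and it is unique if $\phi$ is locally Lipschitz (Picard-Lindelöf). Second, suppose that $\phi(0)=0$ and that $\phi$ is locally Lipschitz near $0$. If some $C^1$ positive definite function $V$ satisfies $L_\phi V<0$ on a punctured neighborhood of $0$, then the origin is locally asymptotically stable (Lyapunov, see [12, Theorem 4.1]).

**Definition 1 (CLF).** A CLF for (1) is a smooth positive definite function $V:\mathbb R^n\to\mathbb R$ such that, for some class $\mathcal K$ function $\gamma$, the inequality $\inf_u[L_fV+L_gV\,u]\le-\gamma(V)$ holds on $\mathbb R^n$.

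**Definition 2 (CBF).** A CBF for (1) is a smooth function $h:\mathbb R^n\to\mathbb R$ such that, for some locally Lipschitz extended class $\mathcal K$ function $\alpha$, the inequality $\sup_u[L_fh+L_gh\,u+\alpha(h)]\ge0$ holds on $\mathbb R^n$. Its *safety set* is $\mathscr C=\{x:h(x)\ge0\}$.

The following hypotheses of [4, Theorem 3] are in force throughout.

**Assumption 1.** A CLF $V$ and a CBF $h$ are given, and $0\in\operatorname{Int}(\mathscr C)$. The nominal controller $u_{nom}:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz and satisfies $L_fV+L_gV\,u_{nom}\le-\gamma(V)$ on $\mathbb R^n$.

### 2.1 Quadratic program formulation

Put
$$f'=f+g\,u_{nom},\qquad F_V=L_{f'}V+\gamma(V),\qquad F_h=L_{f'}h+\alpha(h).$$
By Assumption 1 and Definition 2, at every state
$$F_V\le0,\qquad\text{and}\qquad L_gh=0\ \Longrightarrow\ F_h\ge0. \tag{2}$$
Fix $p>0$. The controller of [4] is $u=u_{nom}+v$, where $(v,\delta)=(v(x),\delta(x))$ solves
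$$
\begin{aligned}
\min_{(v,\delta)\in\mathbb R^{m+1}}\quad&\tfrac12\|v\|^2+\tfrac12p\delta^2\\
\text{s.t.}\quad&F_V+L_gV\,v\le\delta, &&\text{(CLF)}\\
&F_h+L_gh\,v\ge0. &&\text{(CBF)}
\end{aligned}\tag{3}
$$
By (2), some $v$ satisfies (CBF), and a large $\delta$ then satisfies (CLF). The feasible set is therefore nonempty, closed and convex, so the minimizer exists and is unique. The closed-loop system is
$$\dot x=f'(x)+g(x)v(x). \tag{4}$$

## 3 Closed-loop system behavior

The two results of this section are pointwise and require no regularity of $v$.

### 3.1 Scaling the solution to the quadratic program

**Lemma 1.** *Under Assumption 1, at each state either the minimizer of (3) is $(v,\delta)=(0,0)$, or*
$$F_h<0\qquad\text{and}\qquad F_h+L_gh\,v=0. \tag{5}$$

*Proof.* Suppose $(v,\delta)\ne(0,0)$, and let $0\le t<1$. Since $F_V\le0$,
$$F_V+L_gV\,(tv)\le t\,(F_V+L_gV\,v)\le t\delta .$$
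Thus $(tv,t\delta)$ satisfies (CLF). It costs strictly less than the minimizer, so it violates (CBF):
$$F_h+t\,L_gh\,v<0.$$
Taking $t=0$ gives $F_h<0$. Letting $t\to1$ gives $F_h+L_gh\,v\le0$, and (CBF) is the reverse inequality. ∎

### 3.2 Locations of equilibrium points

**Proposition 1.** *Under Assumption 1, every equilibrium $x\ne0$ of (4) lies on $\partial\mathscr C$ and satisfies $L_gh(x)\ne0$.*

*Proof.* At $x$ we have $L_{f'}V\le-\gamma(V)<0$, so $f'\ne0$. The equation $f'+gv=0$ then forces $v\ne0$, and (5) holds. Hence $L_gh\,v=-F_h>0$, so $L_gh\neq0$, and
$$0=F_h+L_gh\,v=\nabla h^\top(f'+gv)+\alpha(h)=\alpha(h).$$
Therefore $h(x)=0$. Since $L_gh\ne0$ implies $\nabla h\ne0$, the function $h$ takes negative values arbitrarily close to $x$. Thus $x\in\partial\mathscr C$. ∎

## 4 Safety and stability of the QP-based controller

The remaining hypothesis of [4, Theorem 3] is that either (i) $L_gh$ vanishes nowhere, or (ii) the set $\mathscr M=\{x:F_h(x)=0,\ L_gh(x)=0\}$ is empty. Condition (i) implies (ii). In view of (2), condition (ii) reads
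$$L_gh(x)=0\ \Longrightarrow\ F_h(x)>0\qquad\text{for all }x\in\mathbb R^n. \tag{6}$$
We first check that (4) has solutions.

**Proposition 2.** *Under Assumption 1 and (6), the controller $u=u_{nom}+v$ is continuous. If in addition $\gamma\circ V$ is locally Lipschitz, then so is $u$.*

*Proof.* By (6), the open sets $\{F_h>0\}$ and $\{L_gh\ne0\}$ cover $\mathbb R^n$. On the first, $v=0$ by Lemma 1. On the second, define the locally Lipschitz functions
$$w=\frac{(-F_h)_+}{\|L_gh\|^2}\,L_gh^\top,\qquad q=L_gV^\top-\frac{L_gV\,L_gh^\top}{\|L_gh\|^2}\,L_gh^\top .$$
Lemma 1 and (CBF) give $L_gh\,v=(-F_h)_+=L_gh\,w$. It therefore suffices to minimize over inputs $v=w+y$ with $L_gh\,y=0$. All of these satisfy (CBF), and for them $\|v\|^2=\|w\|^2+\|y\|^2$ and $L_gV\,y=q^\top y$. So we must minimize $\|y\|^2+p\delta^2$ subject to $L_gh\,y=0$ and
$$\delta-q^\top y\ge F_V+L_gV\,w .$$
By the Cauchy-Schwarz inequality, the minimum over this half-space alone is attained at $(y,\delta)=\lambda\,(-q,1/p)$, where $\lambda=(F_V+L_gV\,w)_+/(1/p+\|q\|^2)$. This point also satisfies $L_gh\,y=0$, because $L_gh\,q=0$. Hence
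$$v=w-\frac{(F_V+L_gV\,w)_+}{1/p+\|q\|^2}\;q. \tag{7}$$
The function $F_V$ is continuous, and it is locally Lipschitz if $\gamma\circ V$ is. By (7), the same holds for $v$. ∎

We can now prove the main result.

**Theorem 1** ([4, Theorem 3]). *Let Assumption 1 and one of the conditions (i), (ii) hold, and let $p>0$. Then (4) has a local solution from every initial state, and:*

1. *$\mathscr C$ is forward invariant;*
2. *the origin is the only equilibrium in $\operatorname{Int}(\mathscr C)$;*
3. *every equilibrium on $\partial\mathscr C$ satisfies $L_gh\ne0$;*
4. *the origin is a locally asymptotically stable equilibrium.*

*If $\gamma\circ V$ is locally Lipschitz, then solutions are also unique.*

*Proof.* The claims on existence and uniqueness follow from Proposition 2.

*Property 1.* Suppose a solution starts in $\mathscr C$ and has $h(x(t_1))<0$ at a later time $t_1$. Let $t_0$ be the last time before $t_1$ with $h(x(t_0))\ge0$. On $(t_0,t_1]$, the constraint (CBF) gives $\frac{d}{dt}h(x(t))\ge-\alpha(h(x(t)))>0$. Hence $h(x(t_1))>h(x(t_0))\ge0$, a contradiction.

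*Property 4.* Along the solution of $\dot x=f'(x)$ that starts at the origin, $V$ cannot increase. That solution therefore stays at the origin, so $f'(0)=0$ and $F_h(0)=\alpha(h(0))$. If $h(0)$ were zero, the interior point $0$ of $\mathscr C$ would be a local minimizer of $h$. This would give $L_gh(0)=0$ and $F_h(0)=0$, contrary to (6). Thus $h(0)>0$, and $F_h>0$ on a neighborhood of the origin. By Lemma 1, system (4) coincides there with $\dot x=f'(x)$. Since $f'$ is locally Lipschitz and $L_{f'}V\le-\gamma(V)$, Lyapunov's theorem applies.

*Properties 2 and 3.* The origin is an interior equilibrium, and Proposition 1 covers all the others. ∎

**Remark 1 (Origin of the ingredients).** Lemma 1 is an instance of the familiar principle that a slack constraint can be deleted from a convex program, which also underlies [11, Proposition 4.1]. That $v$ vanishes on part of the state space is read off from the six-region solution in [7]. The step from an active CBF constraint to $\alpha(h)=0$ at an equilibrium appears in [4,8,10], and the use of an inactive CBF constraint near the origin appears in [4,6]. The direct invariance argument is standard; see [13,14] for more general statements. Case-by-case solutions of two-constraint programs go back to [1], and a projection onto the CBF hyperplane is used for a penalty-based controller in [15, Proposition 4.1]. The contribution here is to note that scaling alone gives (5), and that (5) replaces the explicit solution, the classification of equilibria, and the sensitivity theorem in the proof of Theorem 1.

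**Remark 2 (Regularity of $\gamma$).** The proof of [4, Proposition 4] treats $\gamma\circ V$ as locally Lipschitz, although $\gamma$ is only assumed to be of class $\mathcal K$. With that hypothesis added, Proposition 2 recovers the Lipschitz continuity used in [4, Theorem 3]. Without it the controller can fail to be locally Lipschitz, as Example 1 shows. Properties 1-4 hold in either case, since our proof of them does not use uniqueness of closed-loop solutions.

**Example 1.** On $\mathbb R^2$ take
$$f(x)=(-x_1-3x_2,\ 3x_1-x_2)^\top,\quad g=I,\quad u_{nom}=0,\quad V=\tfrac12\|x\|^2,\quad h=1+x_1,$$
with $p=1$, $\alpha(s)=s$ and $\gamma(s)=1+\sqrt[3]{s-1}$. The function $\gamma$ is of class $\mathcal K$, with $\gamma(s)\le s$ on $[0,1]$ and $\gamma(s)\le1+s\le2s$ for $s\ge1$. Since $L_fV=-2V$ and $L_gh=(1,0)$, Assumption 1 and condition (i) hold. At $x=(r,1)^\top$ we have $F_h=-2$, $w=(2,0)^\top$ and $q=(0,1)^\top$. For $r$ near $1$, formula (7) gives
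$$u_2(r,1)=-\tfrac12\Big(1+\sqrt[3]{(r^2-1)/2}-(r-1)^2\Big),$$
which is not Lipschitz near $r=1$.

## 5 Conclusion

We have reproved the theorem of Tan and Dimarogonas under its original hypotheses. When the nominal controller satisfies the CLF inequality, the program corrects it only where it violates the CBF inequality, and the correction makes that inequality tight. The location of the equilibria follows directly from this fact. Under the nondegeneracy condition (6), so do the continuity of the controller and the local stability of the origin, while invariance follows from the CBF inequality itself.
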